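# Finite-Sample FDR Control in Regional Quantile Regression and the Critical Width of a Quantile Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Regional quantile regression asks which covariates move a chosen range of conditional quantiles. Model-X knockoffs would control the false discovery rate (FDR) for this question if the response could be winsorized at its true conditional quantiles. We show that plugging in estimated quantiles can drive the FDR to one. We then give a polynomial-time procedure that controls the FDR in finite samples, with any knockoff statistic and no assumption on the conditional density. With $n$ observations, $p$ covariates and sparsity $s$, it detects coefficients of the optimal order $\sqrt{\log p/n}$ under density bounds, once the region has width of order $\sqrt{s\log p\,\log n/n}$. For $s\ge n^{1/3+\epsilon}$, no procedure achieves this on a region of smaller order. For ultrahigh-dimensional Gaussian designs with $s$ polynomially above $\sqrt n$, the transition is sharp: the critical width around level $\tau_0$ is $\sqrt{8\tau_0(1-\tau_0)\,s\log p\,\log n/n}$.

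## 1 Introduction

Many questions in cancer genomics concern one part of an outcome distribution. Lee, Zhang, Hong and Weng (2025), for example, search about 11,500 CpG sites for those associated with high LINE-1 activity. A site that affects only the lower quantiles is then a false discovery, although it is not conditionally independent of the outcome. The guarantee of the model-X knockoff filter (Barber and Candès, 2015; Candès et al., 2018) does not cover such sites.

Lee et al. observed that winsorizing the response at the true conditional quantiles bounding the region turns the regional null into conditional independence. Their StaRQR-K procedure substitutes estimated quantiles, and its FDR control is supported by simulation. Two difficulties stand in the way of a theorem. An estimated cut-off can leave the region, and it can itself depend on inactive variables. It has not been known whether these difficulties can be overcome, or at what cost.

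Existing inference for high-dimensional quantile regression, at one level or over a range, is largely asymptotic. It assumes smooth conditional densities and sparsity below $\sqrt n$ (Belloni et al., 2019; Sun and Xia, 2025; Jacobson et al., 2026), though it does not need the covariate law. Chernozhukov et al. (2009) give finite-sample confidence sets for the whole coefficient vector. Robustness bounds for knockoffs address errors in the covariate law (Barber et al., 2020). In mean regression, the $\sqrt n$ sparsity barrier disappears when the design law is known (Cai and Guo, 2017; Javanmard and Montanari, 2018). We find that for quantiles a known design law is not enough, and that the width of the region decides.

This paper makes three contributions. First, it establishes finite-sample FDR control for regional quantile regression (Theorem 1), with rate-optimal power for sparsity up to order $n/(\log p\log n)$ on a fixed region (Theorem 2). Second, it shows that the required relation between width and sparsity is necessary for every procedure (Theorem 3). Third, it locates the transition exactly and finds the exact signal exponent near it (Theorem 4).

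Section 2 develops the procedure, Section 3 determines the critical width, and Section 4 concludes. Section 5 contains the proofs.

We write $|\cdot|_q$ for the $\ell_q$ norm, $a_\pm=\max(\pm a,0)$, and $\operatorname{med}$ for the median of three numbers. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\phi_b$ is the $N(0,b^2)$ density. Positive constants $c,C$ may change from line to line.

## 2 FDR Control for Regional Quantile Regression

We observe $n$ independent copies of $(\mathbf x,y)$ with $\mathbf x\in\mathbb R^p$. Put $\mathbf z=(1,\mathbf x)$, and let $F(\cdot|\mathbf x)$ and $Q(\cdot|\mathbf x)$ be the conditional distribution and quantile functions of $y$. The model (Zheng et al., 2015; Lee et al., 2025) is
$$Q(\tau|\mathbf x)=\alpha^*(\tau)+\mathbf x^T\beta^*(\tau)=\mathbf z^T\theta^*(\tau),\qquad \tau\in\Delta=[\Delta_l,\Delta_u]\subset(0,1).\tag{1}$$
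The active set and the FDR of a selection $\hat S$ are
$$\mathcal M=\{j:\beta_j^*(\tau)\ne0\text{ for some }\tau\in\Delta\},\qquad \mathrm{FDR}_\Delta=\mathbb E\frac{|\hat S\setminus\mathcal M|}{|\hat S|\vee1}.$$

The law of $\mathbf x$ is known. Let $\mathcal P(\Delta,s)$ be the set of all conditional laws for which $F(\cdot|\mathbf x)$ is continuous, (1) holds, and $|\mathcal M|\le s$. We call $[Q(\Delta_l|\mathbf x),Q(\Delta_u|\mathbf x)]$ the *band*. Outside the band, $y$ may depend on all $p$ covariates in any way. Throughout, $p\ge n\ge3$, $s\ge1$, and
$$w=\Delta_u-\Delta_l,\qquad r=\sqrt{s\log p/n}.$$

### 2.1 The Knockoff Filter and Plug-in Winsorizing

A knockoff $\tilde{\mathbf x}$ is independent of $y$ given $\mathbf x$, and the law of $(\mathbf x,\tilde{\mathbf x})$ is unchanged by swapping any $x_j$ with $\tilde x_j$. A knockoff statistic $(W_1,\dots,W_p)$ changes only the sign of $W_j$ under this swap. The knockoff+ filter at level $q$ selects $\{j:W_j\ge\omega\}$, where $\omega$ is the smallest nonzero $|W_j|$ such that
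$$1+\#\{j:W_j\le-\omega\}\le q\,\#\{j:W_j\ge\omega\},$$
and $\omega=\infty$ if there is none. If the conditional law of the response depends only on $\mathbf x_{\mathcal M}$, this filter has $\mathrm{FDR}_\Delta\le q$ (Candès et al., 2018).

By Proposition 2 of Lee et al. (2025), the oracle response $\tilde y=\operatorname{med}\{Q(\Delta_l|\mathbf x),y,Q(\Delta_u|\mathbf x)\}$ has this property. Consistent estimates of the two cut-offs are not a safe substitute, even in fixed dimension.

**Proposition 1.** *For this proposition only, fix $p$. Let $\mathbf x,\tilde{\mathbf x}\sim N(0,I_p)$ and $y\sim U(0,1)$ be independent. Run Steps 3–5 of StaRQR-K with two subsamples of size $n_1$, the two levels $\Delta_l<\Delta_u$, equal weights, penalty $o(\sqrt{n_1})$, a fixed bounded non-crossing domain and a fixed number of repetitions. Then $\mathrm{FDR}_\Delta\to1$ as $n_1\to\infty$.*

Winsorizing puts an atom on each estimated hyperplane, and the second regression reproduces its spurious slopes. The example does not use the cross-validated tuning of Lee et al., but it rules out a general guarantee.

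### 2.2 Certified Winsorizing

We construct cut-offs that lie inside the band and involve only active variables. Both properties are enforced from the data.

**Condition 1 (Sub-Gaussian, nondegenerate design).** For a known $K\ge1$ and all $v_0\in\mathbb R$, $v\in\mathbb R^{2p}$,
$$\mathbb E e^{v^T(\mathbf x,\tilde{\mathbf x})}\le e^{K^2|v|_2^2/2},\qquad \mathbb E|v_0+v^T(\mathbf x,\tilde{\mathbf x})|\ge|(v_0,v)|_2/K.$$

This holds for centered sub-Gaussian $(\mathbf x,\tilde{\mathbf x})$ whose covariance has eigenvalues bounded away from zero.

Take disjoint subsamples $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $m=\lfloor n/3\rfloor$, and set
$$\lambda=5K\sqrt{\log p/m},\qquad h=250K\lambda\sqrt s.$$
With the check loss $\rho_\tau(e)=\tau e+e_-$, define
$$\mathcal L_\tau(\theta)=\frac1m\sum_{i\in\mathcal I_0}\rho_\tau(y_i-\mathbf z_i^T\theta),\qquad \hat\theta(\tau)=(\hat\alpha(\tau),\hat\beta(\tau))\in\arg\min_\theta\{\mathcal L_\tau(\theta)+2\lambda|\theta|_1\}.$$
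The error of this quantile Lasso can be bounded from two neighbouring fits, through
$$\hat R(\tau)=4K\Big\{\hat\alpha(\tau+2h)-\hat\alpha(\tau-2h)+\frac{4\lambda}{h}\sum_\pm|\hat\theta(\tau\pm2h)-\hat\theta(\tau)|_1\Big\}.$$

**Proposition 2.** *Assume Condition 1 and $[\tau-2h,\tau+2h]\subseteq\Delta$. For every law in $\mathcal P(\Delta,s)$, with probability at least $1-12p^{-2}$,*
$$|\hat\theta(\tau)-\theta^*(\tau)|_2\le\hat R(\tau).$$

Zhou and Portnoy (1996) used neighbouring regression quantiles for asymptotic intervals in fixed dimension. Proposition 2 holds in finite samples and needs no density.

To remove inactive variables from a fit, let $D_j=(x_j-\tilde x_j)/2$ and $\sigma_j=\operatorname{sgn}(D_j)$. Define
$$t_j=\mathbf z^T\hat\theta(\tau)-\hat\beta_j(\tau)D_j,\qquad T_j=\frac1m\sum_{i\in\mathcal I_1}\sigma_{ij}\big(\tau-\mathbb 1\{y_i\le t_{ij}\}\big).\tag{2}$$
The threshold $t_j$ is unchanged by swapping $x_j$ and $\tilde x_j$. For inactive $j$, estimation error causes no bias in $T_j$ as long as $t_j$ stays in the band. This step is related to screen and clean (Wasserman and Roeder, 2009) and to distillation (Liu et al., 2022).

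### 2.3 The Algorithm and Its Guarantees

**Algorithm 1 (Knockoff filter with certified winsorizing).** The inputs are $s$, a level $q\in(1/n,1)$, and an integer $L\ge2$. Put $\ell=w/L$. If $\ell<12h$, select nothing.

1. Divide $\Delta$ into $L$ windows of length $\ell$.
2. For each window, with midpoint $\tau$ and $\tau_\pm=\tau\pm\ell/4$:
   - (a) On $\mathcal I_0$, compute $\hat\theta=\hat\theta(\tau)$, $\hat\theta(\tau_\pm)$, $\hat R=\max\{\hat R(\tau_-),\hat R(\tau),\hat R(\tau_+)\}$ and $\hat e=3K\hat R\sqrt{\log n}$.
   - (b) On $\mathcal I_1$, compute $\hat A=\{j:|T_j|>\lambda\}$. Obtain $\bar\theta$ from $\hat\theta$ by setting the slopes outside $\hat A$ to zero.
   - (c) Let $\hat d_i=\min_\pm\pm\mathbf z_i^T(\hat\theta(\tau_\pm)-\hat\theta)$. Call the window *certified* if $\hat d_i\ge2\hat e$ for all $i\in\mathcal I_1$ and $\hat d_i\ge\hat e+|\mathbf z_i^T(\bar\theta-\hat\theta)|$ for all $i\in\mathcal I_2$.
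3. If windows $1$ and $L$ are certified, form $y_i^\circ=\operatorname{med}\{\mathbf z_i^T\bar\theta_1,y_i,\mathbf z_i^T\bar\theta_L\}$ for $i\in\mathcal I_2$. Run knockoff+ at level $q-1/n$ on $\{(\mathbf x_i,\tilde{\mathbf x}_i,y_i^\circ)\}_{i\in\mathcal I_2}$, with any knockoff statistic.
4. Return the variables selected in Step 3, together with the sets $\hat A$ of all certified windows.

Apart from the knockoff statistic, the main cost is at most $9L$ linear programs.

**Theorem 1.** *Under Condition 1, Algorithm 1 has $\mathrm{FDR}_\Delta\le q$ for every law in $\mathcal P(\Delta,s)$ and every knockoff statistic.*

A density condition enters only for power.

**Condition 2 (Bounded density in the band).** On the band, $y$ has a conditional density between $\underline f>0$ and $\bar f<\infty$.

**Theorem 2.** *There is $C=C(K,\underline f,\bar f)$ with the following property. Assume Conditions 1 and 2, a law in $\mathcal P(\Delta,s)$, and $\ell\ge Cr\sqrt{\log n}$. Then, with probability at least $1-C/n$:*

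1. *Every window is certified, and $y_i^\circ=y_i$ for each $i\in\mathcal I_2$ with $Q(\Delta_l+\ell|\mathbf x_i)\le y_i\le Q(\Delta_u-\ell|\mathbf x_i)$.*
2. *Algorithm 1 selects every $j$ for which $\beta_j^*$ or $-\beta_j^*$ is at least $C\sqrt{\log p/n}$ throughout some window.*

The order $\sqrt{\log p/n}$ cannot be improved even in the Gaussian linear model (Ingster et al., 2010). No smoothness of the density is used, and the other active variables may be arbitrarily weak.

## 3 The Critical Width of a Quantile Region

Theorem 2 requires $w\gtrsim r\sqrt{\log n}$. We now show that this requirement belongs to the problem. Call a procedure *valid* if $\mathrm{FDR}_\Delta\le q$ on $\mathcal P(\Delta,s)$. It may be randomized and may use $s$ and the law of $\mathbf x$. Consider the simplest alternative,
$$y=\rho x_1+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }\mathbf x.\tag{3}$$

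**Theorem 3.** *Let $|x_1|\le K$, and let $x_2,\dots,x_p$ be independent standard normal variables, independent of $x_1$. Suppose that $\Delta$ lies in a fixed compact subset of $(0,1)$, $s\le p^{1/4}$ and $r\le1$. There are constants $c,C$, depending only on $K$ and that subset, such that if*
$$0\le\rho\le c\,r^{3/2}\exp(-Cw^2/r^2),$$
*then every valid procedure has $\mathbb P(\hat S\ne\emptyset)\le q+o(1)$ under (3) as $p\to\infty$.*

This has three consequences.

- If $s\ge n^{1/3+\epsilon}$ and $w\le c_\epsilon r\sqrt{\log n}$, a coefficient of size $n^{\epsilon/2}\sqrt{\log p/n}$ cannot be found. Hence the width in Theorem 2 has the optimal order.
- For a fixed region and $\log p=n^{o(1)}$, the rate $\sqrt{\log p/n}$ is attainable up to sparsity of order $n/(\log p\log n)$ and no further.
- Some sparsity bound must be supplied. If $n^4\le p\le e^n$, take $s=\lfloor n/\log p\rfloor$. A procedure that is valid under the sole assumption $|\mathcal M|\le n$ of Lee et al. then misses coefficients of a fixed positive size.

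For Gaussian designs the transition can be located exactly.

**Theorem 4.** *Let $\mathbf x\sim N(0,I_p)$, $\log n=o(\log p)$, $\log p=n^{o(1)}$, and $s=n^{\gamma+o(1)}$ with $1/2<\gamma<1$. Let $\Delta$ have a fixed midpoint $\tau_0\in(0,1)$ and width given by*
$$w^2=(16\kappa+o(1))\,\tau_0(1-\tau_0)\,\frac{s\log p\,\log n}{n},\qquad\kappa\ge1-\gamma.$$
*Put $\kappa_*=\min(\kappa,1/2)$ and fix $\epsilon>0$.*

*(a) There is a procedure whose probability of any false selection tends to zero uniformly over $\mathcal P(\Delta,s)$. Uniformly over the Gaussian linear models $y=\mathbf x^T\beta^*+\varepsilon$ with $|\beta^*|_0\le s$, it selects all $j$ with $|\beta_j^*|\ge n^{-\kappa_*+\epsilon}$ with probability tending to one.*

*(b) Every valid procedure has $\mathbb P(\hat S\neq\emptyset)\le q+o(1)$ under (3) with $\rho=n^{-\kappa_*-\epsilon}$.*

The smallest detectable coefficient is therefore $n^{-\kappa_*+o(1)}$. It reaches the parametric order at $\kappa=1/2$, that is, at the width
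$$w_*=\sqrt{8\tau_0(1-\tau_0)\,s\log p\,\log n/n}.$$

The constant has a simple interpretation. On the scale of quantile levels, the worst-case error of the best fitted hyperplane at a new point has variance $2\tau_0(1-\tau_0)r^2$. The hyperplane thus leaves the band with probability $n^{-\kappa+o(1)}$. An inactive variable can act on those rare observations and imitate a coefficient of that size.

## 4 Concluding Remarks

The guarantee of oracle winsorizing can be recovered from data by giving up a margin of order $r\sqrt{\log n}$ at each end of the region. Below this width, and for $s\ge n^{1/3+\epsilon}$, FDR control costs a polynomial factor in signal strength.

The results assume exact knockoffs and a continuous response. The constants in Algorithm 1 were chosen for short proofs and are far too conservative for small cohorts, so practical calibration remains to be done. The procedure attaining the exact constant in Theorem 4 is not computationally efficient. We make no claim that the width condition is necessary for $s\le n^{1/3}$.

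## 5 Supplementary Materials

Two consequences of Condition 1 are used repeatedly.

**(F1)** If $V$ is affine in $(\mathbf x,\tilde{\mathbf x})$ with coefficient norm at most $R$, then $\mathbb E\cosh(tV)\le e^{K^2R^2t^2/2}$. Hence $\mathbb P(|V|>t)\le2e^{-t^2/(2K^2R^2)}$.

**(F2)** If $|\xi|\le|V|$ with $R=1$, symmetrization gives $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le\mathbb E\cosh(2t\xi)\le e^{2K^2t^2}$. Hence the mean of $m$ independent copies of $\xi$ is within $\lambda$ of $\mathbb E\xi$, except with probability $2p^{-3}$.

The score on $\mathcal I_0$ is
$$g_\tau(\theta)=\frac1m\sum_{i\in\mathcal I_0}\mathbf z_i(\tau-\mathbb 1\{y_i\le\mathbf z_i^T\theta\}).$$
The vector $-g_\tau(\theta)$ is a subgradient of $\mathcal L_\tau$ at $\theta$, and $\mathbb Eg_\tau(\theta^*(\tau))=0$.

### 5.1 Proof of Theorem 1

Fix a window. By Proposition 2, its three fits are within $\hat R$ of their targets, except with probability $36p^{-2}$. Condition on such a sample $\mathcal I_0$. Then $\sum_{j\notin\mathcal M}\hat\beta_j^2\le\hat R^2$.

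By (F1) and the inequality $e^{-a/x}\le xe^{-a}$ for $0<x\le1\le a$,
$$\sum_{j\notin\mathcal M}\mathbb P(|\hat\beta_jD_j|>\hat e)\le2n^{-9/2}.$$
Thus, except with probability $6n^{-7/2}$, all $i\in\mathcal I_1\cup\mathcal I_2$ satisfy
$$|\mathbf z_i^T\hat\theta(\tau_\pm)-Q(\tau_\pm|\mathbf x_i)|\le\hat e,\qquad\max_{j\notin\mathcal M}|\hat\beta_jD_{ij}|\le\hat e.\tag{4}$$

Let $T_j^*$ be the statistic (2) with $t_j$ clipped to the band. By Lemma 1 below and (F2), $|T_j^*|\le\lambda$ for all $j\notin\mathcal M$, except with probability $2p^{-2}$.

Let $\mathcal E$ be the event that all these statements hold in all windows. Since $L\le1/(12h)\le\sqrt n/10^4$, we have $\mathbb P(\mathcal E^c)\le44Ln^{-2}\le1/n$.

On $\mathcal E$, (4) shows that a certified window satisfies
$$t_{ij}\in[Q(\tau_-|\mathbf x_i),Q(\tau_+|\mathbf x_i)]\qquad(i\in\mathcal I_1,\ j\notin\mathcal M),$$
$$\mathbf z_i^T\bar\theta\in[Q(\tau_-|\mathbf x_i),Q(\tau_+|\mathbf x_i)]\qquad(i\in\mathcal I_2).\tag{5}$$
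The first line gives $T_j=T_j^*$ for $j\notin\mathcal M$. Hence $\hat A\subseteq\mathcal M$.

Define the ideal responses $y_i^*=\operatorname{med}\{\mathbf z_i^T\bar\theta_1,\tilde y_i,\mathbf z_i^T\bar\theta_L\}$, $i\in\mathcal I_2$. Let $\mathrm{FDP}^*$ be the false discovery proportion of the filter run on them, whether or not any window is certified.

The event $\mathcal B=\{\hat A_1\cup\hat A_L\subseteq\mathcal M\}$ is determined by the data in $\mathcal I_0\cup\mathcal I_1$. Given those data, on $\mathcal B$, $y_i^*$ is a fixed function of $(\tilde y_i,\mathbf x_{i,\mathcal M})$. Its conditional law therefore depends only on $\mathbf x_{i,\mathcal M}$, and so $\mathbb E[\mathbb 1_{\mathcal B}\mathrm{FDP}^*]\le q-1/n$.

On $\mathcal E$, if Step 3 is skipped, there is no false discovery. If it is run, then $\mathcal B$ holds, and (5) gives $y_i^\circ=y_i^*$ for all $i\in\mathcal I_2$. Step 4 adds only active variables. Therefore $\mathrm{FDP}\le\mathbb 1_{\mathcal B}\mathrm{FDP}^*+\mathbb 1_{\mathcal E^c}$. Taking expectations proves the theorem. ∎

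**Lemma 1.** *Let $j\notin\mathcal M$, and let $t=t(\mathbf x,\tilde{\mathbf x})$ be unchanged by swapping $x_j$ and $\tilde x_j$. Then*
$$|\mathbb E[\sigma_j(\tau-\mathbb 1\{y\le t\})]|\le\mathbb P(t\text{ is outside the band}).$$

*Proof.* The band does not depend on $x_j$, so the clipped threshold $t^*$ is also unchanged by the swap. By continuity, $F(t^*|\mathbf x)\in\Delta$. Hence
$$F(t^*|\mathbf x)=\sup\{\tau'\in\Delta:\mathbf z^T\theta^*(\tau')\le t^*\}.$$
The swap preserves this quantity and reverses the sign of $\sigma_j$. The expectation at $t^*$ is therefore zero. Replacing $t^*$ by $t$ changes it by at most $\mathbb P(t\ne t^*)$. ∎

### 5.2 Proof of Proposition 2

Let $G=\alpha^*(\tau+h)-\alpha^*(\tau-h)$, and let bars denote means over $\mathcal I_0$. With probability at least $1-12p^{-2}$, Lemma 2 below applies, $|\bar{\mathbf x}|_\infty\le\lambda$, and $|g_{\tau\pm h}(\theta^*(\tau\pm h))|_\infty\le\lambda$.

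We have $\mathcal L_\tau(\theta)=\mathcal L_0(\theta)+\tau(\bar y-\bar{\mathbf z}^T\theta)$. Thus $\mathcal L_0$ has a subgradient at $\hat\theta(\tau\pm2h)$ within $2\lambda$ of $(\tau\pm2h)\bar{\mathbf z}$ in sup norm. It also has one at $\theta^*(\tau\pm h)$ within $\lambda$ of $(\tau\pm h)\bar{\mathbf z}$. Monotonicity of subgradients gives
$$\pm h\{\hat\alpha(\tau\pm2h)-\alpha^*(\tau\pm h)\}\ge-4\lambda|\hat\theta(\tau\pm2h)-\theta^*(\tau\pm h)|_1.\tag{6}$$

The function $\mathbf z^T\{\theta^*(\tau\pm h)-\theta^*(\tau)\}$ has one sign, and its mean is at most $G$ in absolute value. By Condition 1 its coefficient vector has $\ell_2$ norm at most $KG$, and hence $\ell_1$ norm at most $\sqrt{2s}KG$. Lemma 2 gives $|\hat\theta(\tau)-\theta^*(\tau)|_1\le12\sqrt sKG$.

Adding the two inequalities (6) and using the triangle inequality yields
$$G\le\frac{\hat R(\tau)}{4K}+\frac{8(12+\sqrt2)}{250}G\le\frac{\hat R(\tau)}{4K}+\frac G2.$$
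Thus $2KG\le\hat R(\tau)$, and Lemma 2 completes the proof. ∎

The next lemma adapts the localization argument of Belloni and Chernozhukov (2011), with a quantile spacing in place of a density bound.

**Lemma 2.** *Assume Condition 1 and a law in $\mathcal P([\tau-h,\tau+h],s)$. Write $\theta^*=\theta^*(\tau)$. With probability at least $1-3p^{-2}$, every $v$ with*
$$|v|_1\le6\sqrt s|v|_2,\qquad\mathcal L_\tau(\theta^*+v)-\mathcal L_\tau(\theta^*)\le2\lambda|v|_1\tag{7}$$
*has $|v|_2\le2KG$, and $v=\hat\theta(\tau)-\theta^*$ satisfies (7). This holds for any subsample size $m$, with $\lambda$ and $h$ defined from $m$.*

*Proof.* By (F2) we may assume $|g_\tau(\theta^*)|_\infty\le\lambda$. Let $S$ be the support of $\theta^*$. For $v=\hat\theta(\tau)-\theta^*$,
$$-\lambda|v|_1\le\mathcal L_\tau(\theta^*+v)-\mathcal L_\tau(\theta^*)\le2\lambda(|v_S|_1-|v_{S^c}|_1).$$
So $|v|_1\le4|v_S|_1\le4\sqrt{s+1}|v|_2$, and (7) holds.

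Continuity of $F$ gives $G>0$. Put $R=2KG$ and $B=6\sqrt sR$. If some $v$ satisfying (7) has norm above $R$, then by convexity its rescaling to norm $R$ also satisfies (7).

Let $\Gamma=Q(\tau+h|\mathbf x)-Q(\tau-h|\mathbf x)$, which has mean $G$. For $|v|_2=R$, the expected loss increment is
$$\mathbb E\int_0^{\mathbf z^Tv}\{F(\mathbf z^T\theta^*+e|\mathbf x)-\tau\}\,de\ge h\,\mathbb E(|\mathbf z^Tv|-\Gamma)_+\ge h(R/K-G)=125\lambda\sqrt sR.$$

Let $Z$ be the supremum over $|v|_1\le B$ of the absolute centered increment. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb Ee^{tZ}\le2(p+1)e^{8t^2B^2K^2/m}$. Hence $Z\le3\lambda B$, except with probability $p^{-3}$. Then (7) bounds the expected increment by $5\lambda B=30\lambda\sqrt sR$, a contradiction. ∎

### 5.3 Proof of Theorem 2

Fix a window. Each exceptional event below has probability at most $Cn^{-2}$, so a union bound over windows suffices. Since $\ell\le1$, a large constant in the hypothesis forces $n$ to be large.

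*Step 1: the radius.* Condition 2 gives $G\le2h/\underline f$ at all nine fitted levels. By Lemma 2, each fit has $\ell_2$ error at most $Cr$ and $\ell_1$ error at most $C\sqrt sr$. Conditions 1 and 2 also give $|\theta^*(\tau')-\theta^*(\tau'')|_2\le K|\tau'-\tau''|/\underline f$. Hence $\hat R\le Cr$.

Condition on $\mathcal I_0$, and put $Q_0=Q(\tau|\mathbf x)$ and $\hat Q=\mathbf z^T\hat\theta$. The band of the window contains $[Q_0-\ell/(2\bar f),Q_0+\ell/(2\bar f)]$. By (F1),
$$\mathbb P\{|\hat Q-Q_0|>\ell/(4\bar f)\}\le n^{-2}.\tag{8}$$

*Step 2: deleting slopes costs little.* Write the conditional mean of $T_j$ as
$$\mu_j=b_j+\mathbb E\big[\sigma_j\{F(\hat Q|\mathbf x)-F(\hat Q-\hat\beta_jD_j|\mathbf x)\}\big],\qquad b_j=\mathbb E\big[\sigma_j\{\tau-F(\hat Q|\mathbf x)\}\big].$$
Swap symmetry makes the $\sigma_j$ orthogonal, and their norms are at most one. Bessel's inequality and (8) give
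$$\sum_jb_j^2\le\mathbb E\{\tau-F(\hat Q|\mathbf x)\}^2\le\bar f^2\,\mathbb E(\hat Q-Q_0)^2+n^{-2}\le Cr^2.$$

The integrand in $\mu_j-b_j$ has the sign of $\hat\beta_j$. Also $\mathbb P(|D_j|\ge c)\ge c$, by Condition 1 and the Paley–Zygmund inequality. The density lower bound and (8) therefore give $|\mu_j-b_j|\ge c\min(|\hat\beta_j|,\ell)$.

By (F2) we may assume $|T_j-\mu_j|\le\lambda$ for all $j$. Then $j\notin\hat A$ implies $|\mu_j|\le2\lambda$. Since $\ell/r$ is large,
$$|\hat\beta_j|\le C(\lambda+|b_j|)\le Cr\qquad(j\notin\hat A).\tag{9}$$
Summing squares over $\mathcal M\setminus\hat A$, and using $\sum_{j\notin\mathcal M}\hat\beta_j^2\le Cr^2$, gives $|\bar\theta-\hat\theta|_2\le Cr$.

*Step 3: certification.* The vector $\bar\theta$ is independent of $\mathcal I_2$. By (F1), $|\mathbf z_i^T(\bar\theta-\hat\theta)|\le Cr\sqrt{\log n}$ on $\mathcal I_2$, and $\hat d_i\ge\ell/(4\bar f)-Cr\sqrt{\log n}$ on $\mathcal I_1\cup\mathcal I_2$. As $\hat e\le Cr\sqrt{\log n}$, the window is certified. Part 1 follows from (5).

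*Step 4: detection.* Suppose that $\beta_j^*\ge\rho>0$ on the window but $j\notin\hat A$. Let $\mathbf x'$ be $\mathbf x$ with $x_j$ replaced by $\tilde x_j$. Swap symmetry gives
$$\mu_j=\tfrac12\mathbb E\big[\sigma_j\{F(t_j|\mathbf x')-F(t_j|\mathbf x)\}\big].$$

By (8), (9), (F1) and swap symmetry, $t_j$ lies in the window's band at both $\mathbf x$ and $\mathbf x'$, except with probability $Cn^{-2}$. In that case put $\tau_1=F(t_j|\mathbf x)$ and $\tau_2=F(t_j|\mathbf x')$. Then $Q(\tau_1|\mathbf x)=t_j=Q(\tau_2|\mathbf x')$, so
$$Q(\tau_2|\mathbf x)-Q(\tau_1|\mathbf x)=2D_j\beta_j^*(\tau_2).$$
Condition 2 gives $\sigma_j(\tau_2-\tau_1)\ge2\underline f\rho|D_j|$. Hence $2\lambda\ge\mu_j\ge c\rho-Cn^{-2}$, which forces $\rho\le C\lambda$. Negative coefficients are symmetric. ∎

### 5.4 Proof of Theorem 3

Let $P_1$ be the law (3) and put $\mu=\rho x_1$. For $S\subseteq\{2,\dots,p\}$ of size $s$, let $\xi_S=s^{-1/2}\sum_{k\in S}x_k$. Put $u=a\xi_S$ with $a=c_1r\le1/2$, and $b^2=1-a^2$. We construct a law with active set $S$ whose average over $u$ is exactly (3), and then apply Lemma 3 below.

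Let $I=b\,\Phi^{-1}(\Delta)$, an interval of length $|I|\le Cw$. Define
$$\chi(e)=\big(1-\operatorname{dist}(e,I)/a\big)_+,\qquad\psi(e)=\big(1-|\operatorname{dist}(e,I)/a-2|\big)_+,\qquad H=\frac{\chi*\phi_{ab}}{\psi*\phi_{ab}}.$$
Set $F_u(t)=\Phi((t-u-\mu)/b)+\Psi_u(t)$, where
$$\Psi_u(t)=\int_0^\mu\phi_b(t-u-v)\{\chi(t-u)-\psi(t-u)H(b^2t+a^2v)\}\,dv.$$

If $t-u\in I$, then $F_u(t)=\Phi((t-u)/b)$. Once $F_u$ is shown to be increasing, its quantiles on $\Delta$ are thus $u+b\Phi^{-1}(\tau)$, and $\mathcal M=S$.

Gaussian conditioning gives, for bounded $g$,
$$\mathbb E_u[\phi_b(t-u-v)g(t-u)]=\phi(t-v)\,(g*\phi_{ab})(b^2t+a^2v).$$
Hence $\mathbb E_u\Psi_u=0$ and $\mathbb E_uF_u(t)=\Phi(t-\mu)$.

To bound $H(e_0)$, center $I$ at zero and suppose by symmetry that $e_0\ge0$. Take $e$ in the support of $\chi$ and $e'$ in the right-hand bump of $\psi$. Since $e'\ge e$,
$$\frac{\phi_{ab}(e-e_0)}{\phi_{ab}(e'-e_0)}\le\exp\Big\{\frac{(|I|/2+3a)^2}{2a^2b^2}\Big\}.$$
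The bump has integral $a$, and $\chi$ has integral $|I|+a$. So $H\le Ce^{Cw^2/a^2}$. Moreover, $(ab)^2(\log H)'$ is a difference of two weighted means of points in an interval of length $|I|+6a$. Therefore
$$|\Psi_u'|\le C\rho a^{-1}e^{Cw^2/a^2}\le c_2\sqrt a\,e^{-w^2/a^2},$$
where the constants in the theorem make $c_2$ as small as we wish.

On the support of $\Psi_u$, $t-u$ is bounded, so $\phi_b(t-u-\mu)\ge c$. Thus $F_u$ has a positive density.

Let $\Lambda=F_u'(y)/\phi(y-\mu)$. Its Gaussian term has variance $a^2/(1-a^2)$ under $P_1$. On the support of $\Psi_u$ we have $1/\phi(t-\mu)\le Ce^{u^2}$. Consequently
$$\mathbb E_1\Lambda^2-1\le\frac{2a^2}{1-a^2}+Ca\,e^{-2w^2/a^2}(|I|+6a)\,\mathbb Ee^{u^2}\le Ca^2\le\frac{r^2}8$$
for small $c_1$. Lemma 3 applies with $\nu=1$ and $c_0=1/8$. ∎

**Lemma 3.** *Under $P_1$, let $x_2,\dots,x_p$ be independent standard normal variables, independent of $(x_1,y)$. Let $P_S$ have density $\Lambda(\xi_S,x_1,y)$ relative to $P_1$, with $\mathbb E_1[\Lambda\mid x_1,y]=1$. Suppose that, uniformly in $S$, $P_S^n$ is within total variation $o(1)$ of the $n$-sample law of a member of $\mathcal P(\Delta,s)$ with $\mathcal M=S$. If for fixed $\nu\in(0,1]$ and $c_0\in(0,1)$,*
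$$\mathbb E_1\Lambda^{1+\nu}-1\le\nu c_0r^2,\qquad s^{2+1/\nu}p^{c_0-1}\to0,$$
*then every valid procedure has $P_1^n(\hat S\ne\emptyset)\le q+o(1)$.*

*Proof.* We use a truncated second moment, as in sparse detection (Ingster et al., 2010). Form $s$ disjoint groups of $N=\lfloor(p-1)/s\rfloor$ indices from $\{2,\dots,p\}$, and draw $S$ by picking one index uniformly from each. Let $Z_S=dP_S^n/dP_1^n$. For $T\subseteq S$, let $Z_T$ be its conditional expectation given the responses and the columns in $\{1\}\cup T$. This depends on $S$ only through $T$, and $Z_\emptyset=1$.

We need one known inequality. For a standard normal pair $(\xi,\xi')$ with correlation $\varrho\ge0$, and $f\ge0$ with $\mathbb Ef(\xi)=1$,
$$\mathbb E\big(\mathbb E[f(\xi)|\xi']\big)^{1+\nu}-1\le\varrho^2\big(\mathbb Ef(\xi)^{1+\nu}-1\big).$$
This is the entropy decay form of Beckner's inequality (Beckner, 1989; Chafaï, 2004). Apply it given $(x_1,y)$, with $\varrho^2=|T|/s$. It yields $\mathbb E_1Z_T^{1+\nu}\le p^{\nu c_0|T|}$.

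Choose $B$ with $s^{1/\nu}p^{c_0}\ll B\ll p/s^2$. Let $\mathcal G_S=\{Z_T\le B^{|T|}\text{ for all }T\subseteq S\}$. Markov's inequality gives
$$P_S^n(\mathcal G_S^c)\le\sum_{\emptyset\ne T\subseteq S}(p^{c_0}/B)^{\nu|T|}\to0.$$

Conditioning on the responses and the columns in $\{1\}\cup S$,
$$\mathbb E_1[Z_S\mathbb 1_{\mathcal G_S}Z_{S'}]=\mathbb E_1[Z_S\mathbb 1_{\mathcal G_S}Z_{S\cap S'}]\le B^{|S\cap S'|}.$$
The average $\bar Z$ of $Z_S\mathbb 1_{\mathcal G_S}$ over $S$ therefore has mean $1-o(1)$ and second moment at most $(1+B/N)^s\to1$. So $\mathbb E_1|\bar Z-1|\to0$. The corresponding average given $j\in S$ has second moment at most $2B$ for large $p$.

Draw $\hat\jmath$ uniformly from $\hat S$ when $\hat S\neq\emptyset$. Under the mixture over $S$, Cauchy–Schwarz gives
$$\mathbb P(\hat\jmath\in S)\le o(1)+\frac1N\sum_j\sqrt{2B\,P_1^n(\hat\jmath=j)}\le o(1)+\sqrt{2Bs/N}\to0,$$
where the sum is over the $sN$ grouped indices. Validity now yields
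$$q+o(1)\ge\mathbb P(\hat S\ne\emptyset)-\mathbb P(\hat\jmath\in S)\ge P_1^n(\hat S\ne\emptyset)-o(1).\qquad∎$$

### 5.5 Proof of Theorem 4

Write $v_0=\tau_0(1-\tau_0)$, $t_0=\Phi^{-1}(\tau_0)$ and $f_0=\phi(t_0)$.

**Proof of (a).** *Step 1: the procedure.* Quantile hyperplanes cannot cross on $\mathbb R^p$, so under (1) the slope is a constant $\beta^*$ on $\Delta$. Reserve $m'=\lceil n/\log n\rceil$ observations for testing. Compute the scores $g_\tau$ on the other $m=n-m'$. Fix a small $\delta>0$ and put
$$\lambda_0=3\sqrt{\log n/n},\qquad\lambda_1=(1+\delta)\sqrt{2v_0\log p/n}.$$

Let $\mathcal C$ consist of all $(\alpha_l,\alpha_u,\beta)$ with $|\beta|_0\le s$ for which both $g_{\Delta_l}(\alpha_l,\beta)$ and $g_{\Delta_u}(\alpha_u,\beta)$ meet two requirements:

- every coordinate is at most $\lambda_1$ in absolute value;
- the intercept coordinate and those in the support of $\beta$ are at most $\lambda_0$ in absolute value.

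This refines the pivotal set of Chernozhukov et al. (2009). At the true parameter, the indicators in each score are Bernoulli variables independent of the covariates. Given them, the slope coordinates are centered normal with variance $(v_0+o_P(1))/n$. A union bound shows that $\mathcal C$ contains the truth with probability tending to one, uniformly over $\mathcal P(\Delta,s)$.

Let $\hat\beta$ and $\hat R$ be the center and radius of the smallest ball containing all slopes in $\mathcal C$. Put $\hat\alpha_l=\sup_{\mathcal C}\alpha_l$ and $\hat\alpha_u=\inf_{\mathcal C}\alpha_u$. Select nothing if $\mathcal C$ is empty or unbounded, or if $\hat\alpha_u\le\hat\alpha_l$. Otherwise set
$$t_j=\frac{\hat\alpha_l+\hat\alpha_u}2+\sum_{k\ne j}\hat\beta_kx_k,\qquad\hat\pi=\exp\Big\{-\frac{(\hat\alpha_u-\hat\alpha_l)^2}{8\hat R^2}\Big\}.$$
Let $T_j$ be the mean of $\sigma_j(\tau_0-\mathbb 1\{y\le t_j\})$ over the reserved observations, with $\tilde{\mathbf x}$ an independent copy of $\mathbf x$. Select $j$ if $|T_j|>\hat\pi+\lambda'$, where $\lambda'=5\sqrt{\log p/m'}$.

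*Step 2: validity.* Suppose $\mathcal C$ contains the truth and $j\notin\mathcal M$. Then $\sum_{k\ne j}\hat\beta_kx_k-\mathbf x^T\beta^*$ is centered normal with variance at most $\hat R^2$. So $t_j$ leaves the band with probability at most $\hat\pi$. By Lemma 1 and Hoeffding's inequality, the probability of any false selection tends to zero.

*Step 3: linearization.* Now assume the Gaussian linear model. Each element of $\mathcal C$ satisfies (7) at both levels, by sparsity and the subgradient inequality. By Lemma 2, with probability tending to one all of $\mathcal C$ is within $Cr$ of the truth. As $r=o(w)$, this gives $\hat\alpha_u-\hat\alpha_l=(1+o(1))w/f_0$.

Write $\theta=(\alpha_l,\beta)$, and let $g$ be the slope part of $g_{\Delta_l}$. We claim that, with probability tending to one and uniformly over $\mathcal C$,
$$g(\theta)=g(\theta^*)-f_0(\beta-\beta^*)+E_\theta,\qquad\max_{|T|\le s}|(E_\theta)_T|_2=o(r).\tag{10}$$
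By Stein's identity, the mean of $g(\theta)-g(\theta^*)$ is $-(f_0+o(1))(\beta-\beta^*)$. It remains to bound $(P_m-P)[v^T\mathbf x\,J_\theta]$ over $s$-sparse unit vectors $v$. Here $P_m$ is the empirical measure and
$$J_\theta=\mathbb 1\{y\le\mathbf z^T\theta\}-\mathbb 1\{y\le\mathbf z^T\theta^*\},\qquad P(J_\theta\ne0)\le Cr.$$

Consider Boolean combinations of four half-spaces, each involving $y$ and at most $s$ covariates. Their log shatter coefficient on $2m$ points is at most $Cs\log p$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability tending to one, for all such sets $A$,
$$|P_mA-PA|\le C(r\sqrt{PA}+r^2).\tag{11}$$

Integrate (11) over the sets $\{\pm v^T\mathbf x\,J_\theta>t\}$ for $0\le t\le M=\log n$. This part contributes $CMr^{3/2}=o(r)$. The population contribution beyond $M$ is negligible. The empirical contribution beyond $M$ is at most
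$$\{P_m(|v^T\mathbf x|>M)\}^{1/2}\,\{P_m[(v^T\mathbf x)^2\mathbb 1\{|v^T\mathbf x|>M\}]\}^{1/2}.$$
The first factor is at most $Cr$ by (11). The second tends to zero uniformly. Indeed, $P_m(v^T\mathbf x)^2\to1$ uniformly by the Gaussian restricted isometry property, while integrating (11) gives $P_m[(v^T\mathbf x)^2\mathbb 1\{|v^T\mathbf x|\le M\}]=1+O(M^2r)$. This proves (10).

*Step 4: the radius.* Let $V=f_0\beta^*+g(\theta^*)$ and $T=\{k:|V_k|>(1+\delta)\lambda_1\}$. Since $|g(\theta^*)|_\infty\le\lambda_1$, the set $T$ lies in the support of $\beta^*$.

Take a slope $\beta$ in $\mathcal C$ with support $S$. By (10), $V-f_0\beta=g(\theta)-E_\theta$. Decompose
$$f_0\beta-V_T=(f_0\beta-V)_S+V_{S\setminus T}-V_{T\setminus S}.$$
The first term has norm at most $\sqrt s\lambda_0+o(r)=o(r)$. The second has norm at most $(1+\delta)\lambda_1\sqrt s$. For $k\in T\setminus S$,
$$|E_{\theta,k}|\ge|V_k|-\lambda_1\ge\frac{\delta}{1+\delta}|V_k|,$$
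so the third term is $o(r)$. Hence
$$f_0\hat R\le\{(1+\delta)^2+o(1)\}\sqrt{2v_0}\,r,\qquad\hat\pi\le n^{-\kappa/(1+\delta)^4+o(1)}.$$

*Step 5: power.* Given the first subsample, $e_j=t_j-\sum_{k\ne j}\beta_k^*x_k$ is normal with bounded mean and variance. It is independent of $(x_j,\tilde x_j)$. Therefore
$$|\mathbb ET_j|=\tfrac12\mathbb E|\Phi(e_j-\beta_j^*\tilde x_j)-\Phi(e_j-\beta_j^*x_j)|\ge c\min(|\beta_j^*|,1).$$
For small $\delta$ and large $n$, this exceeds $\hat\pi+2\lambda'$ whenever $|\beta_j^*|\ge n^{-\kappa_*+\epsilon}$. Hoeffding's inequality completes the proof. ∎

**Proof of (b).** If $\kappa\ge1/2$, then $n\rho^2\to0$. The sample law is then within total variation $o(1)$ of the global null, where the FDR equals $\mathbb P(\hat S\ne\emptyset)$. So assume $\kappa<1/2$.

*Step 1: parameters.* Fix $\vartheta\in(\kappa/(\kappa+\epsilon),1)$ and put
$$a^2=2\vartheta v_0r^2/f_0^2,\qquad b^2=1-a^2,\qquad u=a\xi_S,\qquad\mu=\rho x_1,$$
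$$d=r\log^2n,\qquad\eta=\rho\log n/r,\qquad\pi=\rho\log^4n.$$
Since $\kappa\ge1-\gamma$, we have $\pi\le r^2n^{-\epsilon+o(1)}$ and $\eta=o(r)$.

Define $u_0$ by $\mathbb P(u\ge u_0)=\pi$. Then $u_0^2=2a^2(\kappa+\epsilon+o(1))\log n$, so
$$(1+c)\,w/(2f_0)\le u_0=o(d).\tag{12}$$

Let $A(t)=\Phi(t/b)-\eta(t-t_0)$ and $\mathcal N=[t_0-d,t_0+d]$. On $\mathcal N$, $A'=f_0+o(1)$. The interval $I=\{t\in\mathcal N:A(t)\in\Delta\}$ has endpoints $t_0\pm(1+o(1))w/(2f_0)$.

*Step 2: the null law.* Write $F_\circ(t)=\Phi(t-\mu)$. When $|x_1|>\log n$, set $F_u=F_\circ$. Otherwise define, for $t\in\mathcal N$,
$$G_u(t)=A(t-u)-\mathbb E_uA(t-u)=\Phi((t-u)/b)-\Phi(t)+\eta u,$$
$$k(t)=\mathbb E_uA(t-u)-F_\circ(t)=\Phi(t)-\Phi(t-\mu)-\eta(t-t_0).$$
Extend both continuously, as multiples of $F_\circ$ to the left of $\mathcal N$ and multiples of $1-F_\circ$ to the right.

On $\mathcal N$ we have $|G_u|+|G_u'|\le C(|u|+r^2)$. For $|u|>d/2$, replace $G_u$ by its conditional mean given $|u|>d/2$. Then $\mathbb E_uG_u=0$ still holds, and $G_u'/F_\circ'=O(d)$ uniformly.

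Since $|\mu|\le\eta r$, we have $-2\eta\le k'<0$ on $\mathcal N$. Also $k\ge0$ to the left of $t_0-r$, $k\le0$ to the right of $t_0+r$, and $|k|\le2\eta d=o(\pi)$. Set
$$F_u=F_\circ+G_u+k-\frac{\mathbb 1\{u\ge u_0\}}{\pi}k_++\frac{\mathbb 1\{u\le-u_0\}}{\pi}k_-.$$
Then $\mathbb E_uF_u=F_\circ$ exactly.

The last two terms are nondecreasing on $\mathcal N$, with derivative at most $2\eta/\pi=o(1/r)$. Elsewhere their derivatives are $o(1)F_\circ'$. Thus $F_u$ is a continuous distribution function, and $\Lambda=F_u'(y)/F_\circ'(y)$ satisfies $1-o(1)\le\Lambda\le1/r$.

*Step 3: its active set.* Suppose $|u|\le d/2$ and $|x_1|\le\log n$. Then $u+I\subseteq\mathcal N$. If $u\ge u_0$, (12) places $u+I$ to the right of $t_0+r$, where $k_+=0$. The case $u\le-u_0$ is symmetric. In all cases $F_u(t)=A(t-u)$ on $u+I$. The quantiles on $\Delta$ are therefore $u+A^{-1}(\tau)$, with the inverse taken on $I$.

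The remaining covariate values have probability $o(1/n)$. Redefine the conditional law there as any continuous law with these quantiles. This gives a member of $\mathcal P(\Delta,s)$ with $\mathcal M=S$, and changes the $n$-sample law by $o(1)$.

*Step 4: the divergence.* Take $|x_1|\le\log n$, since otherwise $\Lambda=1$. On $|u|<u_0$ we have $\Lambda=1+o(1)$ uniformly, and
$$\Lambda-1=\begin{cases}-(1+o(1))f_0u/\tau_0+o(r),&y<t_0-d,\\(1+o(1))f_0u/(1-\tau_0)+o(r),&y>t_0+d.\end{cases}$$
For $y\in\mathcal N$, an event of probability $O(d)$, we have $|\Lambda-1|\le C(|u|+r)$. Since $u$ and $y$ are independent under $P_1$,
$$\mathbb E_1[(\Lambda-1)^2;\,|u|<u_0]\le(1+o(1))f_0^2a^2/v_0=(2\vartheta+o(1))r^2.$$

Given $\mathbf x$, $\Lambda$ has mean one. Use Taylor's expansion on $|u|<u_0$ and the bound $\Lambda\le1/r$ elsewhere. This gives
$$\mathbb E_1\Lambda^{1+\nu}-1\le\nu(1+\nu)(\vartheta+o(1))r^2+2\pi r^{-\nu}.$$
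Choose $0<\nu\le\min(\epsilon,1)$ and $c_0$ with $(1+\nu)\vartheta<c_0<1$. Then $\pi r^{-\nu}=o(r^2)$. Since $\log s=o(\log p)$, Lemma 3 applies. ∎

### 5.6 Proof of Proposition 1

Consider one repetition, and first omit the non-crossing constraints. The first-stage fit $\check\theta$ at level $\Delta_l$ is $\sqrt{n_1}$-consistent for $(\Delta_l,0)$, with a nondegenerate normal limit (Pollard, 1991). The same holds at $\Delta_u$. With probability tending to one, the two cut-offs are ordered and lie in $(0,1)$ at all second-stage points.

Let $e_i\ge0$ be the winsorized response minus $\mathbf z_i^T\check\theta$, and let $\zeta_i=(1,\mathbf x_i,\tilde{\mathbf x}_i)$. Write the second-stage coefficient at level $\Delta_l$ as $(\check\theta,0)+v/\sqrt{n_1}$, and put $a_i=\zeta_i^Tv/\sqrt{n_1}$. The increment of the objective is
$$\sum_i(\mathbb 1\{e_i=0\}-\Delta_l)a_i+\sum_{e_i=0}(a_i)_-+\sum_{e_i>0}(a_i-e_i)_++o(1)|v|_1.$$

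The first sum is linear in $v$, with an $O_P(1)$ coefficient. The second, divided by $\sqrt{n_1}$, converges in probability to $\Delta_l\mathbb E(\zeta^Tv)_-$. The third converges in probability to $\mathbb E(\zeta^Tv)_+^2/2$. By convexity, both limits are uniform on compact sets.

On a fixed sphere $|v|_2=M$, the last two sums therefore total at least $cM^2-o_P(1)$. So the minimizer $\hat v$ is $O_P(1)$. Its increment is nonpositive, which forces $\mathbb E_\zeta(\zeta^T\hat v)_-\to0$ in probability. For Gaussian covariates this means that the slope coordinates of $\hat v$ tend to zero.

The argument at $\Delta_u$ is symmetric. All fits are consistent, so with probability tending to one the non-crossing constraints are inactive. It follows that, with unit weights,
$$\sqrt{n_1}\,W_j=\sqrt{n_1}\{|\check\beta_j(\Delta_l)|+|\check\beta_j(\Delta_u)|\}+o_P(1).$$
Hence all $W_j$ are positive with probability tending to one. The threshold used in StaRQR-K then selects every variable in every repetition, although $\mathcal M$ is empty. ∎
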